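# Inequalities between Sobol' indices and Shapley effects under weak dependence: the asymptotically sharp error $1-d^{-\rho^2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $d$ inputs of a model are independent, each Shapley effect $Sh_j$ lies between the main index $S_j$ and the total index $S_{T_j}$. This work determines how much dependence that bracket can bear. Dependence is measured by a bound $\rho$ on the maximal correlation of any two disjoint groups of inputs, given any group of the remaining ones. For $\rho\le 1/2$, the supremum of $\sum_j(Sh_j-S_{T_j})_+$ over all such distributions and all square-integrable models is
$$\big(1+O(\rho^{1/4})\big)\big(1-d^{-\rho^2}\big)+O(\rho),$$
uniformly in $d$. The supremum of $\sum_j(S_j-Sh_j)_+$ is of order $\rho$. Thus, as $d\to\infty$, the worst-case error of the bracket vanishes if and only if $\rho^2\log d\to0$. The main step is an Efron–Stein inequality under the same assumption, with constant $e^{O(\rho)}d^{\rho^2(1+O(\rho^{1/4}))}$. Its exponent is asymptotically optimal as $\rho\to0$, whereas local-to-global arguments give an exponent linear in $\rho$.

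## 1. Introduction

For a model $f$ with $d$ independent inputs, the ANOVA decomposition [1, 2] orders the usual measures of importance:
$$S_j\le Sh_j\le S_{T_j}\le U\!B_j. \tag{1}$$
Here $S_j$ and $S_{T_j}$ are the main and total Sobol' indices, $Sh_j$ is the Shapley effect [3], and $U\!B_j$ is a derivative-based bound [4]. A Shapley effect involves all the subsets of inputs, while each Sobol' index involves one conditional expectation. This makes (1) useful for screening.

For dependent inputs, the Shapley effects remain non-negative and sum to one [5], and Sobol' indices have several extensions [6, 7]. However, (1) already fails for two correlated Gaussian inputs, and with three inputs $Sh_j$ need not lie between $S_j$ and $S_{T_j}$ in either order [8].

Lamboni [9] recovers an exact bracket by changing the indices. His dependent sensitivity indices (DSIs) average Sobol' indices of innovation variables over exponentially many conditioning sets, and they satisfy $DS_j\le Sh_j\le DS_{T_j}$. He remarks that a formal link with the cheaper extended Sobol' indices may be impossible to obtain. The counterexamples do rule out an exact link. They do not say how large the violation of (1) can be in a large system with moderate dependence.

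Earlier work on approximate independence leaves this question open. Il Idrissi et al. [10] obtain a Hoeffding decomposition when a $2^d\times2^d$ matrix of Friedrichs angles is positive definite. Gur, Lifshitz and Liu [11] obtain an approximate decomposition when conditional maximal correlations are small enough in terms of $d$.

A second line of work is relevant because summing $Sh_j\le S_{T_j}$ gives the Efron–Stein inequality $\sum_jS_{T_j}\ge1$. Dimension-free versions of it are known under extra structure, such as summable pairwise correlations [12], bounded-degree interactions [13] or strong log-concavity with smoothness [14]. From a bound $\rho$ on conditional maximal correlations alone, the local-to-global method [15, 16] loses a factor $d^{O(\rho)}$.

This paper shows that, for small $\rho$, the true worst-case loss is $d^{(1+o(1))\rho^2}$ up to a factor $e^{O(\rho)}$. It then identifies the worst-case total violation of (1), whose leading term is $1-d^{-\rho^2}$. Section 2 defines the measure of dependence and the indices. Section 3.1 gives the Efron–Stein inequality, Section 3.2 the links with Shapley effects, and Section 3.3 the derivative-based bounds. Section 4 treats a test case and Section 5 concludes. The main proofs are in the appendices.

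## General notation

Write $[d]=\{1,\dots,d\}$ with $d\ge2$, and $\sim u=[d]\setminus u$. Braces are omitted for singletons. The inputs are $\mathbf X=(X_1,\dots,X_d)$. The Hilbert space of centred square-integrable functions of $\mathbf X$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. On this space, define the orthogonal projections
$$P_u=\mathbb E[\,\cdot\,|\mathbf X_u],\qquad \Delta_{u,j}=P_{u\cup j}-P_u\quad(j\notin u).$$
Every model has finite positive variance and is normalized so that $\mathbb Ef=0$ and $\|f\|=1$.

Put $L=\sum_{m=1}^d1/m$ and $x_+=\max(x,0)$. The symbols $\mathsf E$ and $\mathsf P$ refer to auxiliary random orderings. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Generic formulation of dependence and sensitivity indices

### 2.1. Measure of dependence

Define
$$\rho(\mathbf X):=\max_{u,v\subseteq[d]}\|P_uP_v-P_{u\cap v}\|.$$
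Thus $\rho(\mathbf X)\le\rho$ means that, for all $u,v$,
$$|\langle x,y\rangle|\le\rho\|x\|\|y\|\qquad\text{if }x\in\operatorname{ran}P_u,\quad y\in\operatorname{ran}(P_v-P_{u\cap v}). \tag{2}$$
Equivalently, the maximal correlation of $\mathbf X_{u\setminus v}$ and $\mathbf X_{v\setminus u}$ given $\mathbf X_{u\cap v}$ is almost surely at most $\rho$. The coefficient vanishes exactly for independent inputs. When it is below one, it is the largest of the Friedrichs cosines used in [10].

Two classical facts will be used.

- **(F1)** The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation [17].
- **(F2)** If the pairs $(A_i,B_i)$ are independent, the maximal correlation of $(A_i)_i$ and $(B_i)_i$ is the largest of those of the pairs [18].

By (F2), for independent blocks of inputs, $\rho(\mathbf X)$ is the largest coefficient of a block. By (F1) and Wielandt's inequality, a Gaussian copula whose correlation matrix has condition number $\chi$ satisfies $\rho(\mathbf X)\le(\chi-1)/(\chi+1)$. For example, correlations $a^{|i-j|}$ give $\rho(\mathbf X)\le2|a|/(1+a^2)$ in every dimension. A small coefficient therefore does not force the distribution to be close to a product in total variation.

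From now on, $\rho(\mathbf X)\le\rho$ with $0<\rho<1$, and $\kappa:=(1+\rho)/(1-\rho)$. The next lemma is a conditional form of an argument of Bradley [19].

**Lemma 1.** *Let $u\cap R=\emptyset$ and $y_j\in\operatorname{ran}\Delta_{u,j}$ for $j\in R$. Then*
$$\kappa^{-1}\sum_{j\in R}\|y_j\|^2\le\Big\|\sum_{j\in R}y_j\Big\|^2\le\kappa\sum_{j\in R}\|y_j\|^2. \tag{3}$$
*Moreover, for every $g$,*
$$\sum_{j\in R}\|\Delta_{u,j}g\|^2\le\kappa\|(P_{u\cup R}-P_u)g\|^2. \tag{4}$$

*Proof.* Give the indices independent fair signs, and let $Y_\pm$ be the sum of the $y_j$ with sign $\pm$. By (2), $\|Y_++Y_-\|^2$ and $\|Y_+-Y_-\|^2$ are within a factor $\kappa$ of each other. Averaging over the signs gives (3). The left side of (4) equals $\langle(P_{u\cup R}-P_u)g,\sum_j\Delta_{u,j}g\rangle$, so (4) follows from (3). $\square$

### 2.2. Sobol' indices

The indices considered are
$$S_j=\|P_jf\|^2,\qquad S_{T_u}=\|(I-P_{\sim u})f\|^2=\mathbb E\,\mathbb V[f|\mathbf X_{\sim u}].$$
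In the terminology of [7], $S_j$ is the full main index and $S_{T_j}$ is the independent total index. They are single terms of the averages defining $DS_j$ and $DS_{T_j}$, and they do not depend on a choice of dependency model. The index $S_{T_u}$ is the squared error of the best approximation of $f$ that ignores $\mathbf X_u$.

### 2.3. Variance-based Shapley effects

The Shapley effects are
$$Sh_j=\frac1d\sum_{u\subseteq\sim j}\binom{d-1}{|u|}^{-1}\|\Delta_{u,j}f\|^2,\qquad\sum_jSh_j=1.$$
Let $\tau_1,\dots,\tau_d$ be independent standard exponential times, and let $U_t=\{j:\tau_j\le t\}$. For $u\ne[d]$, a beta integral gives $\int_0^\infty\mathsf P(U_t=u)\,dt=d^{-1}\binom{d-1}{|u|}^{-1}$. Hence
$$Sh_j=\int_0^\infty\mathsf E\big[\mathbf 1_{j\notin U_t}\|\Delta_{U_t,j}f\|^2\big]\,dt, \tag{5}$$
which is the multilinear formula of [20] after a change of time.

## 3. Main results

### 3.1. An Efron–Stein inequality for dependent inputs

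**Theorem 1.** *There is an absolute constant $C$ such that, if $\rho(\mathbf X)\le\rho\le1/2$, then for every model and every non-empty $u\subseteq[d]$,*
$$S_{T_u}\le K(\rho,|u|)\sum_{j\in u}S_{T_j},\qquad K(\rho,n):=e^{C\rho}\,n^{\rho^2(1+C\rho^{1/4})}.$$
*In particular, $\sum_jS_{T_j}\ge1/K(\rho,d)$.*

*Proof.* See Appendix A. $\square$

The loss of order $\rho$ occurs only once. What accumulates with the dimension is of order $\rho^2$, and the next theorem shows that its coefficient cannot be lowered.

**Theorem 2.** *Let $0<\rho<1$, $d\ge2$ and $\varepsilon=\rho/(1+12\rho)$. There are inputs with a density on $[0,1]^d$ and $\rho(\mathbf X)\le\rho$, and a model, such that*
$$\sum_{j=1}^dS_{T_j}\le e^{3\varepsilon^2}d^{-\varepsilon^2}.$$

*Proof.* See Appendix B. $\square$

The random-scan Gibbs sampler $d^{-1}\sum_jP_{\sim j}$ has spectral gap $d^{-1}\inf_f\sum_jS_{T_j}$. Theorems 1 and 2 thus also show that its worst-case relaxation time is $e^{O(\rho)}d^{1+(1+o(1))\rho^2}$ as $\rho\to0$, uniformly in $d$.

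### 3.2. Links between Sobol' indices and Shapley effects

For one input, (2) immediately gives $\sqrt{Sh_j}\le\sqrt{S_{T_j}}+\rho$. This says little once $\rho^2$ exceeds the average effect $1/d$. The relevant quantities are the total violations
$$E^-(\rho,d):=\sup\sum_{j=1}^d(S_j-Sh_j)_+,\qquad E^+(\rho,d):=\sup\sum_{j=1}^d(Sh_j-S_{T_j})_+.$$
The suprema run over all $d$ inputs with $\rho(\mathbf X)\le\rho$ and all models. Note that $E^+\le1$.

#### 3.2.1. Case of the main indices

**Theorem 3.** *For $0<\rho<1$ and $d\ge2$,*
$$\rho\le E^-(\rho,d)\le4\rho\,\frac{1+\rho}{1-\rho}.$$

*Proof.* See Appendix C. $\square$

#### 3.2.2. Case of the total indices

The following theorem is the main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for $0<\rho\le1/2$ and $d\ge2$,*
$$\max\Big\{\rho,\ \frac{1-d^{-\rho^2}}{(1+12\rho)^3}\Big\}\le E^+(\rho,d)\le(1+C\rho^{1/4})\big(1-d^{-\rho^2}\big)+C\rho.$$
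*In particular, $E^+(\rho,d)$ is within absolute constant factors of $\min\{1,\rho+\rho^2\log d\}$.*

*Proof.* See Appendix D. $\square$

**Corollary 1.** *Let $d\to\infty$ and $\rho_d\in(0,1)$. If $\rho_d^2\log d\to s\in[0,\infty]$, then*
$$E^+(\rho_d,d)\to1-e^{-s}.$$
*Both $E^-(\rho_d,d)$ and $E^+(\rho_d,d)$ tend to zero if and only if $\rho_d^2\log d\to0$.*

*Proof.* For finite $s$, one has $\rho_d\to0$ and Theorem 4 applies. For $s=\infty$, use Theorem 2 and $\sum_j(Sh_j-S_{T_j})_+\ge1-\sum_jS_{T_j}$. The last claim follows from Theorem 3 and passage to subsequences. $\square$

### 3.3. Upper-bounds based on derivatives

Assume that, given $\mathbf X_{\sim j}$, the input $X_j$ is supported on an interval, with a positive density $q_j$ and distribution function $F_j$. Assume also that $f$ is locally absolutely continuous in $x_j$ on that interval. Define
$$U\!B_j:=\frac12\,\mathbb E\Big[\Big(\frac{\partial f}{\partial x_j}(\mathbf X)\Big)^2\,\frac{F_j(1-F_j)}{q_j^2}(X_j|\mathbf X_{\sim j})\Big].$$

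**Corollary 2.** *Under these assumptions, if $\rho(\mathbf X)\le\rho\le1/2$, then for every non-empty $u\subseteq[d]$,*
$$S_{T_u}\le K(\rho,|u|)\sum_{j\in u}U\!B_j,\qquad\sum_{j\in u}Sh_j\le\sum_{j\in u}U\!B_j+C(\rho+\rho^2\log d).$$

*Proof.* For $U$ uniform on $(0,1)$, one has $\mathbb V[h(U)]\le\frac12\mathbb E[U(1-U)h'(U)^2]$; see [4]. Applied conditionally on $\mathbf X_{\sim j}$, this gives $S_{T_j}\le U\!B_j$. Conclude with Theorems 1 and 4. $\square$

These bounds involve only the ordinary partial derivatives in the inputs being screened.

## 4. An analytical test case

Let $X_1,Z_2$ be independent standard Gaussian variables, and let $X_2=\rho X_1+\sqrt{1-\rho^2}Z_2$. Add $d-2$ independent inputs that the model does not use. By (F1) and (F2), $\rho(\mathbf X)=\rho$. For $j=1,2$, one has $Sh_j=(S_j+S_{T_j})/2$.

For $f$ proportional to $X_1+X_2$,
$$S_j=\frac{1+\rho}2,\qquad Sh_j=\frac12,\qquad S_{T_j}=\frac{1-\rho}2\qquad(j=1,2). \tag{6}$$
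Both total violations equal $\rho$.

Next, let $h_n$ be the normalized Hermite polynomial of degree $n\ge1$. For $f=h_n(X_2)$, Mehler's formula gives
$$S_{T_1}=0,\qquad Sh_1=\tfrac12\rho^{2n},\qquad DS_{T_1}=\tfrac12\big(1-(1-\rho^2)^n\big).$$
However small $\rho$ is, $DS_{T_1}\to1/2$ and $Sh_1\to0$ as $n\to\infty$. The approximate bracket can therefore be much tighter than the exact one of [9].

Finally, for $f=h_n(Z_2)$, the total index of $X_1$ in the representation $(X_1,Z_2)$ is zero, while $Sh_1\to1/2$. Hence Theorem 4 would be false with the full total index of [7] in place of $S_{T_j}$.

## 5. Conclusion

In high dimension, the classical indices bracket the Shapley effects up to a vanishing worst-case total error exactly when $\rho^2\log d\to0$. At the critical scale, the share of variance that can escape the total indices is asymptotically $1-d^{-\rho^2}$. To leading order, this loss comes entirely from the failure of the Efron–Stein inequality.

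The constants $C$ have not been computed, and the exact Efron–Stein exponent for a fixed $\rho$ remains unknown. The distributions of Theorem 2 are built to be extremal. Structured families, such as those of [12–14], have dimension-free Efron–Stein constants.

## Appendix A. Proof of Theorem 1

Call a *$\rho$-family on $[d]$* any family of orthogonal projections $(P_u)$ on a real Hilbert space whose ranges increase with $u$, such that $P_\emptyset=0$, $P_{[d]}=I$ and $\|P_uP_v-P_{u\cap v}\|\le\rho$. Inequality (2) and Lemma 1 hold for such families. Two operations preserve them:

- *grouping* the indices into blocks;
- *conditioning* on $c$, which gives $(P_{c\cup v}-P_c)_{v\subseteq\sim c}$ on $\operatorname{ran}(I-P_c)$.

Put $\mathcal E(g)=\sum_j\|(I-P_{\sim j})g\|^2$. Let $K_d$ be the least constant such that $\|g\|^2\le K_d\,\mathcal E(g)$ for all $\rho$-families on $[d]$ and all $g$, with $K_1=1$. By conditioning on $\sim u$, it suffices to prove $K_d\le K(\rho,d)$.

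Adding idle indices shows that $K_d$ is non-decreasing. Grouping, then conditioning on the complement of each block, gives
$$K_{MN}\le K_MK_N. \tag{7}$$
For two indices, (2) gives $\|P_1g\|^2+\|P_2g\|^2\le(1+\rho)\|g\|^2$. Thus $K_2\le1/(1-\rho)\le2$ and $K_d\le2d$. After enlarging $C$, we may therefore assume that $\rho$ is below a small absolute constant.

In Steps 1–4, assume in addition that
$$L\le2\rho^{-5/4}. \tag{8}$$

**Step 1: identities along a random ordering.** Fix $g$. Let $(w_1,\dots,w_d)$ be a uniform permutation, $R_m=\{w_1,\dots,w_m\}$ and $u_m={\sim}R_m$. Define
$$y_j^m=(P_{u_m\cup j}-P_{u_m})g\quad(j\in R_m),\qquad z_k^m=(P_{u_m}-P_{u_m\setminus k})g\quad(k\in u_m),$$
and
$$I_m=d\,\mathsf E\|y^m_{w_1}\|^2,\qquad r_m=d\,\mathsf E\langle y^m_{w_1},y^m_{w_2}\rangle,\qquad b_m=d\,\mathsf E\langle z^m_{w_{m+1}},z^m_{w_{m+2}}\rangle.$$
These are defined for $1\le m\le d$, $2\le m\le d$ and $0\le m\le d-2$, respectively. Put $\hat I=\max_mI_m$ and $\mathcal R=\sum_{m=2}^d|r_m|$.

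We have $I_1=\mathcal E(g)$ and $y^m_{w_m}=z^{m-1}_{w_m}=(P_{u_{m-1}}-P_{u_m})g$. By exchangeability and orthogonality,
$$\mathsf E\|(P_{u_m}-P_{u_n})g\|^2=\frac1d\sum_{i=m+1}^nI_i\qquad(0\le m<n\le d). \tag{9}$$
Inequality (3) gives
$$(m-1)|r_m|\le(\kappa-1)I_m. \tag{10}$$

The next computation is a discrete Bochner-type identity, in the spirit of [21]. Take $j=w_{m+1}$, $k=w_{m+2}$, $y=y^{m+2}$ and $z=z^m$. The definitions give
$$z_j-y_j=z_k-y_k,\qquad y_j\perp z_k,\qquad y_k\perp z_j.$$
Hence $\langle z_j,z_k\rangle+\langle y_j,y_k\rangle=\|z_j-y_j\|^2\ge0$ and $\|z_j-z_k\|=\|y_j-y_k\|$. Taking expectations,
$$b_m\ge-r_{m+2},\qquad b_m=I_{m+1}-I_{m+2}+r_{m+2}.$$
It follows that $I_{m+2}-I_{m+1}\le2|r_{m+2}|$ and $(b_m)_+\le I_{m+1}-I_{m+2}+2|r_{m+2}|$. Summing,
$$\hat I\le I_1+2\mathcal R,\qquad\sum_m(b_m)_+\le I_1+2\mathcal R. \tag{11}$$

**Step 2: $\mathcal R$ is small.** Summing (10) gives only $\mathcal R\le C\rho L\hat I$, which is too weak. We improve it by comparing consecutive dyadic scales.

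Let $2\le m\le(d-1)/2$ and $n\in\{2m,2m+1\}$, and put $\delta_{m,n}^2=d\,\mathsf E\|y_{w_1}^m-y_{w_1}^n\|^2$. For $j\in R_m$, we have $P_{u_m\cup j}y_j^n=y_j^n$, $P_{u_n}y_j^n=0$ and $\langle g,y_j^n\rangle=\|y_j^n\|^2$. Therefore
$$\langle y_j^m,y_j^n\rangle=\|y_j^n\|^2-\langle(P_{u_m}-P_{u_n})g,y_j^n\rangle.$$
Averaging over $j\in R_m$,
$$\delta_{m,n}^2=I_m-I_n+\frac{2d}m\,\mathsf E\Big\langle(P_{u_m}-P_{u_n})g,\sum_{j\in R_m}y_j^n\Big\rangle.$$
The sum lies in $\operatorname{ran}(P_{u_n\cup R_m}-P_{u_n})$, and $u_m\cap(u_n\cup R_m)=u_n$. So (2) applies. By (9) and (3), the two vectors have mean squared norms at most $2m\hat I/d$ and $\kappa m\hat I/d$. Thus
$$\delta_{m,n}^2\le I_m-I_n+C\rho\hat I. \tag{12}$$

For $y=(y_j)_{j\in R_m}$, put $B(y)=\sum_{j\ne k}\langle y_j,y_k\rangle$ and $|y|^2=\sum_j\|y_j\|^2$. Restrict $y^n$ to $R_m$. Then
$$\mathsf EB(y^m)=\frac{m(m-1)}d\,r_m,\qquad\mathsf EB(y^n)=\frac{m(m-1)}d\,r_n.$$
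Let $\tilde y_j=(I-P_{u_m})y_j^n\in\operatorname{ran}\Delta_{u_m,j}$. By (3), the quadratic form $B$ has norm at most $\kappa-1$ on the product of these ranges. Since $(I-P_{u_m})y_j^m=y_j^m$,
$$|B(y^m)-B(\tilde y)|\le(\kappa-1)\,|y^m-y^n|\,\big(|y^m|+|y^n|\big).$$
By orthogonality,
$$B(y^n)-B(\tilde y)=\Big\|P_{u_m}\sum_{j\in R_m}y_j^n\Big\|^2-\sum_{j\in R_m}\|P_{u_m}y_j^n\|^2.$$
By (2) and (3), both terms on the right lie in $[0,\kappa\rho^2|y^n|^2]$. Taking expectations and using Cauchy–Schwarz,
$$|r_m-r_n|\le\frac Cm\Big(\rho\,\delta_{m,n}\sqrt{\hat I}+\rho^2\hat I\Big). \tag{13}$$

Sum (12) over all pairs $(m,n)$ with weight $1/(2m)$. For $i\ge4$, the total coefficient of $I_i$ is non-positive, because $1/i\le1/(2\lfloor i/2\rfloor)$. Hence
$$\sum_{m,n}\frac{\delta_{m,n}^2}{2m}\le(1+C\rho L)\hat I,\qquad\sum_{m,n}\frac{\delta_{m,n}}{2m}\le\sqrt{L(1+C\rho L)\hat I}.$$
By (13), $|r_m|$ is at most $\frac12(|r_{2m}|+|r_{2m+1}|)$ plus the average of the two errors. By (10), the remaining indices $m\ge d/2$ contribute at most $C\rho\hat I$ to $\mathcal R$. Therefore
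$$\mathcal R\le\tfrac12\mathcal R+C\big(\rho\sqrt L+\rho^{3/2}L\big)\hat I.$$
Under (8), this gives $\mathcal R\le C\rho^{1/4}\hat I$. Since $\rho$ is small, (11) yields
$$I_1+2\mathcal R\le(1+C\rho^{1/4})\,\mathcal E(g). \tag{14}$$

**Step 3: a dual estimate.** Let $a_j\in\operatorname{ran}P_j$, and put $S=\sum_j\|a_j\|^2$ and $\Gamma=\sum_jP_{\sim j}a_j$. Define $\psi_m=d\,\mathsf E\langle P_{u_m}g,a_{w_1}\rangle$, so that $\psi_1=\langle g,\Gamma\rangle$ and $\psi_d=0$. For $1\le m<d$, exchangeability gives
$$\psi_m-\psi_{m+1}=\frac d{m(d-m)}\,\mathsf E\Big\langle\sum_{k\in u_m}z_k^m,\ \sum_{j\in R_m}a_j\Big\rangle.$$
The two sums lie in $\operatorname{ran}P_{u_m}$ and $\operatorname{ran}P_{R_m}$, so (2) applies. With $b_{d-1}:=0$, their mean squared norms are at most
$$\frac{(d-m)^2}d\Big(\frac{\hat I}{d-m}+(b_m)_+\Big)\qquad\text{and}\qquad\frac{\kappa mS}d.$$
Consequently,
$$|\psi_m-\psi_{m+1}|\le\rho\sqrt{\frac{\kappa S}m}\bigg(\sqrt{\frac{\hat I}{d-m}}+\sqrt{(b_m)_+}\bigg).$$
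Sum over $m$, using $\sum_{m=1}^{d-1}(m(d-m))^{-1/2}\le\pi$, Cauchy–Schwarz, (11) and (14). For every $g$,
$$\langle g,\Gamma\rangle^2\le\Lambda\,S\,\mathcal E(g),\qquad\Lambda:=(1+C\rho^{1/4})\,\rho^2(\pi+\sqrt L)^2. \tag{15}$$

**Step 4: removing the additive part.** Given any vector $f$, take $a_j=P_jf$, $a=\sum_ja_j$ and $g=f-a$. Since $(I-P_{\sim j})a=(I-P_{\sim j})a_j$,
$$\mathcal E(f)=\mathcal E(a)+2\langle a-\Gamma,g\rangle+\mathcal E(g).$$
By (2), (3) and (15), respectively,
$$\mathcal E(a)\ge(1-\rho^2)S,\qquad\langle a,g\rangle=S-\|a\|^2\ge-(\kappa-1)S,\qquad\mathcal E(g)-2\langle\Gamma,g\rangle\ge-\Lambda S.$$
Using $L\le1+\log d$ and $\rho\sqrt L\le C$, we obtain
$$\mathcal E(f)\ge(1-x)\sum_j\|P_jf\|^2,\qquad x:=C\rho+(1+C\rho^{1/4})\rho^2\log d.$$
By (8), $x\le C\rho^{3/4}$, which is small.

The same inequality holds, with the same $x$, for families with fewer indices; it is trivial for one index. Conditioning on $u$ therefore gives
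$$(1-x)\sum_{j\notin u}\|\Delta_{u,j}f\|^2\le\sum_{j\notin u}\|(I-P_{\sim j})f\|^2.$$
Take $u=u_m$ and average. With $I_m$ now computed for $f$, this reads $(1-x)I_m\le\mathcal E(f)$. By (9), $\|f\|^2=d^{-1}\sum_mI_m$. Hence $K_d\le1/(1-x)$, and under (8),
$$\log K_d\le C\rho+(1+C\rho^{1/4})\rho^2\log d. \tag{16}$$

**Step 5: all dimensions.** Let $M=\lceil\exp(\rho^{-5/4})\rceil$. Condition (8) holds in every dimension up to $M$. For arbitrary $d$, put $k=\lfloor\log d/\log M\rfloor$ and $N=\lceil d/M^k\rceil$. Then $N\le M$ and $d\le M^kN\le2d$. By (7) and (16),
$$\log K_d\le C(k+1)\rho+(1+C\rho^{1/4})\rho^2\log(2d).$$
Since $k\rho\le\rho^{1/4}\rho^2\log d$, inequality (16) holds for every $d$ with a larger $C$. $\square$

## Appendix B. Proof of Theorem 2

We attach a Gaussian variable to each non-empty subset of $[d]$. We then build inputs such that $\mathbf X_u$ reveals exactly the variables attached to subsets of $u$. Note that $\varepsilon\le1/12$.

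**Step 1: the Gaussian variables.** Let $\xi_v$, $\emptyset\ne v\subseteq[d]$, be independent standard Gaussian variables, and let $n_k=\binom dk$. Put $\lambda_1=\beta_1=1$, $\gamma_1=0$ and, for $k\ge2$,
$$\lambda_k=\Big(1+\frac{\varepsilon^2}k\Big)\lambda_{k-1},\qquad\beta_k=\frac{\varepsilon\sqrt{\lambda_{k-1}}}k,\qquad\gamma_k=\frac\varepsilon{\sqrt{\lambda_{k-1}}}.$$
Then $\lambda_k=\sum_{i\le k}i\beta_i^2$. Starting from $Y_0=0$, define
$$V_v=\xi_v+\frac{\gamma_k}{\sqrt{n_k}}Y_{k-1}\quad(|v|=k),\qquad Y_k=Y_{k-1}+\frac{\beta_k}{\sqrt{n_k}}\sum_{|v|=k}V_v.$$
The system is triangular, so $V=(V_v)$ is a non-degenerate Gaussian vector. For $k\ge2$, $Y_k$ is $(1+\varepsilon^2/k)Y_{k-1}$ plus an independent term. Since $1+\varepsilon^2/k\ge(1+1/k)^{\varepsilon^2}$,
$$\|Y_d\|\ge\lambda_d\ge(d/2)^{\varepsilon^2}. \tag{17}$$

For $u\subseteq[d]$, put $p=1-|u|/d$ and
$$\mathcal K_u=\operatorname{span}\{V_v:v\subseteq u\},\qquad\mathcal K_u^0=\operatorname{span}\{\xi_v:v\subseteq u\}.$$
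Define $Y_0^u=0$ and
$$Y_k^u=Y_{k-1}^u+\frac{\beta_k}{\sqrt{n_k}}\sum_{|v|=k,\ v\not\subseteq u}\Big(\xi_v+\frac{\gamma_k}{\sqrt{n_k}}Y_{k-1}^u\Big).$$
By induction, $Y_k-Y_k^u\in\mathcal K_u$, and $Y_k^u$ involves only those $\xi_w$ with $w\not\subseteq u$ and $|w|\le k$.

The fraction of $i$-sets that meet a set $z$ is at most $i|z|/d$. Each step of the recursion therefore multiplies the existing coefficients by at most $1+\varepsilon^2p$. For $|w|=i$, the coefficient of $\xi_w$ in $Y_k^u$ thus lies in $[0,\beta_in_i^{-1/2}e^{\varepsilon^2pk}]$. For $z\subseteq{\sim}u$, it follows that
$$\sum_{w\cap z\ne\emptyset}\langle Y_k^u,\xi_w\rangle^2\le\frac{|z|}d\,\lambda_k\,e^{2\varepsilon^2pk}. \tag{18}$$
Take $u={\sim}j$, $z=\{j\}$ and $k=d$. With (17),
$$\sum_j\frac{\operatorname{dist}(Y_d,\mathcal K_{\sim j})^2}{\|Y_d\|^2}\le\frac{e^{2\varepsilon^2}}{\lambda_d}\le e^{3\varepsilon^2}d^{-\varepsilon^2}. \tag{19}$$

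**Step 2: the angles.** Define $T_u:\mathcal K_u^0\to(\mathcal K_u^0)^\perp$ by $T_u\xi_v=\gamma_kn_k^{-1/2}Y_{k-1}^u$ for $|v|=k$. For $v\subseteq u$, the vector $\xi_v+T_u\xi_v$ lies in $\mathcal K_u$. Comparing dimensions, $\mathcal K_u$ is the graph of $T_u$.

Let $\phi_k(u)=\binom{|u|}k/n_k\le e^{-pk}$. By (18), the Hilbert–Schmidt norm satisfies
$$\|T_u\|_{HS}^2\le\varepsilon^2p\sum_{k=1}^d\phi_k(u)e^{2\varepsilon^2pk}\le\varepsilon^2p\sum_{k=1}^de^{-pk/2}\le2\varepsilon^2. \tag{20}$$

Fix $u,u'$, neither containing the other, and let $c=u\cap u'$. For $v\subseteq u$ and $w\subseteq u'$, neither contained in $c$, define the matrix
$$M_{vw}=\langle T_u\xi_v,\xi_w\rangle+\langle\xi_v,T_{u'}\xi_w\rangle.$$
The first term vanishes unless $|w|<|v|$, and the second unless $|v|<|w|$. Their contributions to $\|M\|_{HS}^2$ therefore add.

Every such $w$ meets $z=u'\setminus u$. By (18), the first term contributes at most
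$$\varepsilon^2\frac{|z|}d\sum_{k=1}^d\big(\phi_k(u)-\phi_k(c)\big)e^{2\varepsilon^2pk}.$$
Replacing the exponential by one changes this by at most $2\varepsilon^4p^2\sum_{k\ge1}ke^{-pk/2}\le8\varepsilon^4$. Also,
$$\sum_{k=0}^d\phi_k(u)=\frac{d+1}{d-|u|+1},$$
which is the mean position of the first element outside $u$ in a random ordering. Since $|z|\le d-|u|$, the contribution is at most
$$\varepsilon^2\,\frac{|z|(d+1)}{d(d-|u|+1)}\cdot\frac{|u\setminus u'|}{d-|c|+1}+8\varepsilon^4\le\varepsilon^2\frac{|u\setminus u'|}{d-|c|+1}+8\varepsilon^4.$$
Adding the symmetric bound gives $\|M\|_{HS}^2\le\varepsilon^2+16\varepsilon^4$, so $\|M\|\le\varepsilon+4\varepsilon^2$.

Let $x\in\mathcal K_u\ominus\mathcal K_c$ be a unit vector. Write $x=x_0+T_ux_0$ and $x_0=\alpha+x_c$, with $x_c\in\mathcal K_c^0$ and $\alpha\in\mathcal K_u^0\ominus\mathcal K_c^0$. Then $\|x_0\|\le1$. Since $x\perp x_c+T_cx_c$, we have $\|x_c\|^2=-\langle x,T_cx_c\rangle$, and (20) gives $\|x_c\|\le\sqrt2\varepsilon$.

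Decompose a unit vector $x'\in\mathcal K_{u'}\ominus\mathcal K_c$ in the same way. Then
$$\langle x,x'\rangle=\alpha^\top M\alpha'+\langle x_c,x_c'\rangle+\langle T_ux_c,\alpha'\rangle+\langle\alpha,T_{u'}x_c'\rangle+\langle T_ux_0,T_{u'}x_0'\rangle.$$
Each of the last four terms has absolute value at most $2\varepsilon^2$. Hence
$$|\langle x,x'\rangle|\le\varepsilon+12\varepsilon^2\le\rho. \tag{21}$$

**Step 3: the inputs.** We use additive secret sharing [22], with a quadratic mask that keeps the shares nearly uncorrelated.

Let $\mathbb G=(\mathbb R/\mathbb Z)^2$, let $\Phi$ be the standard normal distribution function, and let $N$ be a large integer. Take independent uniform variables $W_v$ on $[0,1)$, independent of $V$, and put
$$\Theta_v=\big(W_v,\ NW_v^2+\Phi(V_v)\big)\in\mathbb G.$$
Independently for each $v$, draw shares $(Z_{v,j})_{j\in v}$ uniformly in $\mathbb G^v$ subject to their sum being $\Theta_v$. Set $X_j=(Z_{v,j})_{v\ni j}$.

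The vector $(\Theta_v)$ has a density, and so does $\mathbf X$. Each $X_j$ takes values in a torus, which is isomorphic as a measure space to $[0,1]$. This recoding preserves the existence of a density, the indices and $\rho(\mathbf X)$.

Let $V^u=(V_v)_{v\subseteq u}$. Since $\Theta_v$ determines $V_v$, the vector $V^u$ is a function of $\mathbf X_u$. Any proper subfamily of the shares of $\Theta_v$ is uniform whatever the value of $\Theta_v$. So the law of $\mathbf X_u$ given $V$ depends only on $V^u$, and the law of $V$ given $\mathbf X_u$ is its law given $V^u$.

Take the model $f=Y_d/\|Y_d\|$. Then $P_uf$ is the orthogonal projection of $f$ on $\mathcal K_u$, and (19) is the required bound on $\sum_jS_{T_j}$.

It remains to check that $\rho(\mathbf X)\le\rho$. Let $c=u\cap u'$, $\varphi\in\operatorname{ran}(P_u-P_c)$ and $\varphi'\in\operatorname{ran}(P_{u'}-P_c)$. Let $\bar\varphi,\bar\varphi'$ be their conditional expectations given $(V,\mathbf X_c)$. Given $\mathbf X_c$, these are centred functions of $V^u$ and $V^{u'}$, respectively. By (F1) and (21),
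$$|\langle\bar\varphi,\bar\varphi'\rangle|\le\rho\|\bar\varphi\|\|\bar\varphi'\|. \tag{22}$$

Now condition on $(V,\mathbf X_c)$. The families of shares for different $v$ remain independent. For one $v$, consider the shares held by $u\setminus c$ and those held by $u'\setminus c$. These two groups are independent unless both are non-empty and $v\subseteq u\cup u'$.

In that remaining case, each group is uniform, and they are linked only through their total sum, which is $\Theta_v$ minus a constant. A product of a character of each group has mean zero unless it is a character of this sum. The conditional expectation operator between the groups is therefore diagonal in characters, and their maximal correlation is
$$\sup_{(k,l)\in\mathbb Z^2\setminus\{0\}}\Big|\int_0^1e^{2\pi i(kt+lNt^2)}\,dt\Big|.$$
The integral vanishes when $l=0$. Otherwise it is at most $CN^{-1/2}$, by van der Corput's lemma: $|\int_0^1e^{i\theta(t)}dt|\le C\lambda^{-1/2}$ whenever $|\theta''|\ge\lambda$ [23, Chapter VIII].

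Choose $N$ so that $CN^{-1/2}\le\rho$. By (F2),
$$|\langle\varphi-\bar\varphi,\varphi'-\bar\varphi'\rangle|\le\rho\|\varphi-\bar\varphi\|\|\varphi'-\bar\varphi'\|.$$
Adding (22) and using Cauchy–Schwarz gives $|\langle\varphi,\varphi'\rangle|\le\rho\|\varphi\|\|\varphi'\|$. $\square$

## Appendix C. Proof of Theorem 3

The lower bound follows from (6). For the upper bound, put $c_j=(\sqrt{S_j}-\sqrt{Sh_j})_+$ and $|c|^2=\sum_jc_j^2$. Let $a_j=P_jf/\|P_jf\|$, with $a_j=0$ if $S_j=0$.

For $j\notin u$, we have $a_j=\Delta_{u,j}a_j+P_ua_j$. Thus
$$\sqrt{S_j}=\langle f,a_j\rangle\le\|\Delta_{u,j}f\|+\langle f,P_ua_j\rangle.$$
Average over $u$ with the weights of (5), which sum to one. By Jensen's inequality,
$$\sqrt{S_j}-\sqrt{Sh_j}\le\int_0^\infty\mathsf E\big[\mathbf 1_{j\notin U_t}\langle f,P_{U_t}a_j\rangle\big]\,dt.$$
Multiply by $c_j$ and sum. By (2) and (3),
$$|c|^2\le\int_0^\infty\mathsf E\Big\|P_{U_t}\sum_{j\notin U_t}c_ja_j\Big\|\,dt\le\rho\sqrt\kappa\,|c|\int_0^\infty e^{-t/2}dt.$$
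So $|c|\le2\rho\sqrt\kappa$. By (4), $\sum_jS_j\le\kappa$. Therefore
$$\sum_j(S_j-Sh_j)_+\le2\sum_jc_j\sqrt{S_j}\le4\kappa\rho.\qquad\square$$

## Appendix D. Proof of Theorem 4

**Step 1: the lower bound.** By (6), $E^+\ge\rho$. By Theorem 2 and the concavity of $t\mapsto1-d^{-t}$,
$$E^+\ge1-e^{3\varepsilon^2}d^{-\varepsilon^2}\ge1-d^{-\varepsilon^2}-4\rho^2\ge\frac{1-d^{-\rho^2}}{(1+12\rho)^2}-4\rho E^+.$$
Rearranging gives the stated lower bound.

For the upper bound, fix $A\subseteq[d]$, and put $B={\sim}A$ and $A_t=A\setminus U_t$. For any $g$, define
$$\eta_g(t)=\mathsf E\sum_{j\in A_t}\|\Delta_{U_t,j}g\|^2,\qquad\|g\|_A^2=\int_0^\infty\eta_g(t)\,dt.$$
This is a non-negative quadratic form, with associated bilinear form $\langle\cdot,\cdot\rangle_A$. By (5), $\|f\|_A^2=\sum_{j\in A}Sh_j$ and $\|g\|_A\le\|g\|$ for all $g$.

**Step 2: functions of $\mathbf X_B$.** We claim that
$$\|g\|_A^2\le C\rho^2\sqrt L\,\|g\|^2\qquad(g\in\operatorname{ran}P_B). \tag{23}$$
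Given $U_t$, each $j\in A_t$ belongs to $U_{t+1}$ with probability $1-e^{-1}$. By (4),
$$\eta_g(t)\le2\kappa\,\mathsf E\big\|(P_{U_t\cup(A\cap U_{t+1})}-P_{U_t})g\big\|^2. \tag{24}$$

Fix the times $\tau_j$ and a shift $t_0\in[0,1)$. Let $m=\lceil\max_j\tau_j\rceil$, $v_l=U_{t_0+l}$ and $v_l'=v_l\cup(A\cap v_{l+1})$. For $0\le l<m$, put
$$G_l=P_{v_l'}-P_{v_l},\qquad H_l=P_{v_{l+1}\cap B}-P_{v_l\cap B}.$$
The $G_l$ are mutually orthogonal projections, and so are the $H_l$. Since $v_m=[d]$ and $G_lP_{v_l\cap B}=0$,
$$\sum_lG_lg=\sum_{l\le i}G_lH_ig.$$
For each $k$, we have $\sum_{l\le k}G_l\le P_{v_k'}$ and $\sum_{i\ge k}H_i=P_B-P_{v_k'\cap B}$. By (2), the sum of $G_lH_i$ over any rectangle $J\times J'$ with $\max J\le\min J'$ has norm at most $\rho$.

Now use the dyadic splitting of Rademacher and Menshov. The triangle $\{l\le i\}$ consists of its diagonal and $\lceil\log_2m\rceil$ layers. A layer contains the rectangles (left half)$\times$(right half) of the dyadic intervals of one length. Within a layer, and on the diagonal, the rectangles have disjoint rows and disjoint columns, so their sum has norm at most $\rho$. Hence
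$$\sum_l\|G_lg\|^2\le\rho^2(2+\log_2m)^2\|g\|^2.$$
The function $(2+\log_2x)^2$ is increasing and concave on $[1,\infty)$, and $\mathsf Em\le1+L$. Integrate (24), writing $t=t_0+l$. This gives $\|g\|_A^2\le2\kappa\rho^2(2+\log_2(1+L))^2\|g\|^2$, which implies (23).

**Step 3: general models.** Put
$$\sigma=\sum_{j\in A}Sh_j,\qquad T=\sum_{j\in A}S_{T_j},\qquad K=K(\rho,d),\qquad g=P_Bf.$$
By Theorem 1, $\|f-g\|^2=S_{T_A}\le KT$. Thus
$$\sigma=\|f-g\|_A^2+2\langle f,g\rangle_A-\|g\|_A^2\le KT+2\int_0^\infty\sqrt{\eta_f\eta_g}\,dt. \tag{25}$$

Since $(U_t\cup A_t)\cap({\sim}A_t)=U_t$, every $h$ satisfies
$$\|(P_{U_t\cup A_t}-P_{U_t})h\|\le\|(I-P_{\sim A_t})h\|+\rho\|h\|\mathbf 1_{A_t\ne\emptyset}.$$
For $h=g$, the first term on the right vanishes. For $h=f$, its mean square is at most $KTe^{-t}$, by Theorem 1. Let $q(t)=\mathsf P(A_t\ne\emptyset)$, so that $\int_0^\infty q\le L$. By (4),
$$\sqrt{\eta_g(t)}\le\sqrt\kappa\,\rho,\qquad\sqrt{\eta_f(t)}\le\sqrt\kappa\Big(\sqrt{KT}\,e^{-t/2}+\rho\sqrt{q(t)}\Big).$$
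Use the pointwise bound on $\eta_g$ against the first term, and Cauchy–Schwarz with (23) against the second. Then (25) becomes
$$\sigma\le KT+C\rho\sqrt{KT}+C\rho^2L^{3/4}.$$

Put $s=\rho^2\log d$. The cases $L\le1/\rho$ and $L>1/\rho$ show that $\rho^2L^{3/4}\le\rho+C\rho^{1/4}s$. If $KT\ge1$, then $\sigma\le KT$ trivially. So in all cases,
$$\sigma\le KT+C\rho+C\rho^{1/4}s.$$
Since $\sigma\le1$ and $K\ge e^s$,
$$\sigma-T\le1-K^{-1}+C\rho+C\rho^{1/4}se^{-s}.$$
Finally, $K^{-1}\ge e^{-s}(1-C\rho-C\rho^{1/4}s)$ and $se^{-s}\le1-e^{-s}$. Therefore
$$\sigma-T\le(1+C\rho^{1/4})(1-e^{-s})+C\rho.$$
Taking $A=\{j:Sh_j>S_{T_j}\}$ proves the upper bound. The statement about the order follows because $\frac12\min(1,s)\le1-e^{-s}\le\min(1,s)$. $\square$
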